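# What Position Bias Is Worth: Exact Error Exponents for Gold Panning Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Gold Panning treats the positions of a language model's context as unequal noisy detectors and reorders documents between queries. Its optimality guarantee covers a single query. We ask how reliably any reordering policy can label all $N$ documents after $T$ queries. For symmetric detectors, we express the optimal error exponent as an explicit max–min of Rényi divergences, for every $N$ and every position profile. The unmodified Gold Panning rule attains it. For arbitrary detectors of finitely many types, we determine the exponent in long contexts, exactly outside one tie case and within $O(1/N)$ always. We also show that if all detectors are skewed in the same direction, adaptivity asymptotically saves at most 75% of the queries needed by a fixed rotation, and this constant is sharp. Without symmetry, Gold Panning can be worse than random shuffling by an unbounded factor.

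## 1 Introduction

A language model notices a relevant document more reliably in some context positions than in others. Byerly & Khashabi (2025) turn this into a resource. Their Gold Panning algorithm repeatedly moves the least settled documents to the most diagnostic positions, and they report savings of up to 65% of queries over random shuffling. For symmetric detectors, they prove that it maximizes the information gained from the next query.

That guarantee leaves the value of the resource undetermined. A policy that plans ahead might do much better. Moreover, the chance of a wrong final answer is governed by rare misleading histories, which expected information hardly registers. We therefore ask: *given a position profile, what is the best rate at which reordering can drive down the probability of error?*

Two obstacles set this rate. Many documents may remain unsettled together, and they must then share the good positions. Alternatively, a single document may lag behind, and it can occupy only one position per query. The most damaging histories present these obstacles one after the other.

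**Our main contribution is an exact formula for the resulting exponent.** Specifically:

- **(a)** We solve the problem for all symmetric profiles, where Gold Panning has the best exponent among all adaptive policies.
- **(b)** We solve it for arbitrary detector types in long contexts.
- **(c)** We prove a sharp factor-four limit on the value of adaptivity, and show that it fails when detectors are skewed in opposite directions.
- **(d)** We show that ranking asymmetric positions by diagnosticity can be arbitrarily harmful.

## 2 Gold Panning Bandits with a Fixed Budget

### 2.1 Formal Problem Definition

**Items and detectors.** There are $N\ge2$ items with labels $Z_i\in\{0,1\}$, and $N$ detectors. Detector $j$ outputs a bit with law $P_j=\mathrm{Bern}(\mathrm{FPR}_j)$ on label 0 and $Q_j=\mathrm{Bern}(\mathrm{TPR}_j)$ on label 1. All rates are known and lie in $(0,1)$. A detector is *blind* if $P_j=Q_j$ and *symmetric* if $\mathrm{TPR}_j=1-\mathrm{FPR}_j$. At least one detector is not blind.

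**Policies.** In each of $T$ rounds, a policy chooses a permutation $\sigma$ and tests item $i$ with detector $\sigma(i)$. Outputs are conditionally independent. The policy may use the history, the horizon and private randomness.

**Objective.** Let $P_e$ be the probability that the Bayes decision gets some label wrong, under the uniform prior on $\{0,1\}^N$. A policy's *exponent* is $\liminf_T -T^{-1}\log P_e$, and $E^\star$ is the supremum over policies. Any other full-support prior, or the worst case over labels, gives the same $E^\star$. Logarithms are natural.

### 2.2 Belief Updates and Error Probability

Let $L_{t,i}$ be the posterior log-odds of item $i$ after $t$ rounds. Define
$$\psi_j(s)=-\log\sum_{o\in\{0,1\}}P_j(o)^{1-s}Q_j(o)^s,\qquad \bar\psi=\frac1N\sum_j\psi_j,\qquad \Psi=\max_j\psi_j .$$
Thus $\psi_j(s)$ is $(1-s)$ times the Rényi divergence $D_s(Q_j\|P_j)$. It is smooth and vanishes at 0 and 1, and $\psi_j'(0)=\mathrm{KL}(P_j\|Q_j)$. It is strongly concave on $[0,1]$ unless $j$ is blind, in which case it is zero.

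Write $\mathbb E_0$ for expectation when all labels are 0. The likelihood ratio of a label vector $z$ against the zero vector is $e^{\langle z,L_T\rangle}$. The second largest of the $2^N$ numbers $\langle z,x\rangle$ is
$$U(x)=\sum_i x_i^+-\min_i|x_i|.$$
The Bayes error sums all likelihoods but the largest, with weight $2^{-N}$. Hence
$$2^{-N}\,\mathbb E_0e^{U(L_T)}\le P_e\le \mathbb E_0e^{U(L_T)}.\tag{1}$$

## 3 Reordering Policies

**Gold Panning** sorts items by decreasing belief entropy, equivalently by increasing $|L_{t,i}|$. It sorts detectors by decreasing diagnosticity $|\mathrm{TPR}_j-\mathrm{FPR}_j|$ and matches equal ranks. We number the detectors in this order.

**Random shuffling** draws an independent uniform permutation in each round.

**Rotation** shifts the items cyclically. It is non-adaptive, and each item meets each detector once in every $N$ rounds. Chernoff's theorem, applied to these blocks, gives it the exponent
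$$E_{\rm rot}=\max_{0\le s\le1}\bar\psi(s).$$

## 4 Theoretical Analysis

We begin with the detectors for which one-step optimality was known.

**Theorem 4.1** (Exact Exponent for Symmetric Detectors). *If all detectors are symmetric, then*
$$E^\star=\max_{0\le r\le1}\ \min_{1\le k\le N}\ \sum_{j=1}^k\psi_j(r/k).\tag{2}$$
*Every policy has $P_e\ge e^{-E^\star T-O(\sqrt T)}$, and Gold Panning has $P_e\le e^{-E^\star T+O(\sqrt T)}$.*

The term $k=1$ describes one lagging document in the best position. The other terms describe $k$ documents sharing the $k$ best positions. Gold Panning balances these cases without knowing $r$, $T$ or the critical $k$. The proof is in Appendix C.

For example, if only detector 1 is informative, (2) becomes
$$E^\star=\max_r\min\{\psi_1(r),\psi_1(r/N)\}=\psi_1\big(\tfrac1{N+1}\big).\tag{3}$$

We next allow arbitrary rates. Fix $K$ detector types, each occupying $N/K$ positions, and let $N$ grow through multiples of $K$. Types may be repeated, so all rational proportions are covered.

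Put $\psi^0_j(s)=\psi_j(s)$ and $\psi^1_j(s)=\psi_j(1-s)$. For $z\in\{0,1\}$, let $\bar\psi^z$ be the average of the $\psi_j^z$, and let $\Phi^z$ be the least concave majorant of $\max_j\psi^z_j$ on $[0,1]$. Let $D^z=(\bar\psi^z)'(0)$, which is the average KL divergence when the true label is $z$. Define
$$E^z_N=\max_{0\le r\le 1}\min\{\Phi^z(r),\,N\bar\psi^z(r/N)\},\qquad E^z_\infty=\max_{0\le r\le 1}\min\{\Phi^z(r),\,rD^z\}.$$

**Theorem 4.2** (Arbitrary Detectors in Long Contexts). *Let $E_N=\min\{E_N^0,E_N^1\}$. For all sufficiently large $N$,*
$$E_N-O(1/N)\le E^\star\le E_N .$$
*In particular, $E^\star\to\min\{E^0_\infty,E^1_\infty\}$. If $E^0_\infty\ne E^1_\infty$, then $E^\star=E_N$ exactly for all sufficiently large $N$.*

The policy behind this theorem uses the remaining budget and solves one assignment problem per round (Appendix D). We can now quantify the value of adaptivity.

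**Theorem 4.3** (The Factor Four).

*(a) For symmetric detectors,*
$$E^\star\le \frac{4N^2}{(N+1)^2}\,E_{\rm rot},$$
*and the constant is best possible for every $N$. Also, $E^\star>E_{\rm rot}$ unless all diagnosticities are equal.*

*(b) If $\mathrm{FPR}_j(1-\mathrm{FPR}_j)\le\mathrm{TPR}_j(1-\mathrm{TPR}_j)$ for all $j$, or the reverse inequality holds for all $j$, then $E^\star\le4E_{\rm rot}$.*

*(c) Over unrestricted profiles and context lengths, $E^\star/E_{\rm rot}$ is unbounded.*

Part (b) applies whenever $\mathrm{FPR}_j\le\mathrm{TPR}_j\le1-\mathrm{FPR}_j$, so that false citations are no more likely than misses. Reaching error $\delta$ at exponent $E$ takes about $\log(1/\delta)/E$ queries. A factor of four therefore means a saving of 75%.

Finally, Gold Panning's optimality does depend on symmetry.

**Theorem 4.4** (Failure of the Diagnosticity Ranking). *For any profile, Gold Panning's exponent is at most $\max_s\psi_1(s)$. Already for $N=2$, it can be an arbitrarily small fraction of the exponent of random shuffling.*

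Theorems 4.3 and 4.4 are proved in Appendices E and F.

## 5 Related Work

**Exploiting position bias.** The model and the greedy rule are due to Byerly & Khashabi (2025), whose shuffling baseline follows Tang et al. (2024). A later version of their paper renames the rule GP-Entropy and prefers sorting by belief when searching for a known number of relevant documents. Theorem 4.1 concerns their original objective of recovering the whole label vector.

**Fixed-budget active testing.** Hayashi (2009) found the optimal exponent for two hypotheses. For more hypotheses, Nitinawarat et al. (2013) found the non-adaptive exponent and bounded the adaptive one. Their upper bound here is $\max_s\Psi(s)$, which by (3) can be too large by a factor of order $N$. Building on Komiyama et al. (2022), Vijayan (2025) characterized the optimum through a Hamilton–Jacobi–Isaacs equation with one coordinate per hypothesis, and approximated it numerically for few hypotheses. Our problem has $2^N$ hypotheses and $N!$ actions, and we obtain its value explicitly.

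Thresholding bandits (Locatelli et al., 2016) also label every item under a fixed budget, with exponents matched up to constants. Sequential anomaly detection (Tsopelakos & Fellouris, 2021) controls the expected stopping time. In both settings, observation quality belongs to the item and cannot be reassigned.

**Feedback and sequential analysis.** For $N=2$, the value $\psi_1(1/3)$ in (3) equals Berlekamp's (1964) zero-rate exponent for the binary symmetric channel with feedback. A factor of four is also the classical limiting advantage of sequential over fixed-sample tests for close hypotheses (Aivazian, 1959; Bechhofer, 1960). Theorem 4.3 shows that position bias can recover that advantage under a hard deadline.

Our proofs use two standard devices: exponential tilting (Shannon et al., 1967) and exponentially smoothed potentials (Dupuis & Wang, 2007). The new ingredients are the particular potentials, the switching boundary in Lemma B.1, and the assignment inequality in Lemma D.1.

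## 6 Conclusion

The reliability of reordering is set by a balance between a crowd of unsettled documents and a single lagging one. With symmetric detectors, sorting by uncertainty strikes this balance exactly, so planning ahead cannot improve the exponent. With asymmetric detectors, the same balance determines the long-context optimum, but diagnosticity can rank the positions badly.

## A Upper Bounds on the Error

**Lemma A.1.** *Let $W:\mathbb R^N\times[0,\infty)\to\mathbb R$ satisfy $W(x,0)\ge U(x)-C$ and $W(0,t)\le C-Et$. Suppose that each $(x,t)$ has $\lambda\in[0,1]^N$ and $G\in\mathbb R$ such that, for all $d\in\mathbb R^N$ and $0\le h\le t$,*
$$W(x+d,t-h)\le W(x,t)+\langle\lambda,d\rangle+Gh+C(\|d\|^2+h^2).\tag{4}$$
*Put $\eta=T^{-1/2}$. Suppose that after each number $u<T$ of rounds, the policy chooses $\sigma$ with*
$$\sum_i\psi_{\sigma(i)}(\lambda_i)\ge G-\gamma,$$
*where $\lambda,G$ are taken at $(\eta L_u,\eta(T-u))$. Then $P_e\le e^{-(E-\gamma)T+O(\sqrt T)}$.*

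*Proof.* Let $V_u=\exp\{W(\eta L_u,\eta(T-u))/\eta\}$. The increments of $L$ are bounded, so (4) gives
$$V_{u+1}\le V_u\exp\{\langle\lambda,L_{u+1}-L_u\rangle+G+O(\eta)\}.$$
Under $\mathbb E_0$, the conditional mean of $e^{\langle\lambda,L_{u+1}-L_u\rangle}$ is $e^{-\sum_i\psi_{\sigma(i)}(\lambda_i)}$. Hence $\mathbb E_0V_T\le V_0e^{\gamma T+O(\eta T)}$.

Now $V_0\le e^{C/\eta-ET}$. Since $U$ is positively homogeneous, $e^{U(L_T)}\le e^{C/\eta}V_T$. Apply (1). $\square$

## B Lower Bounds on the Error

To *tilt detector $j$ by $s$* is to draw its output from the law proportional to $P_j^{1-s}Q_j^s$. Write $X=-L$. Under this law, the increment of $X$ has mean $\psi_j'(s)$, and the KL divergence from $P_j$ is $\psi_j(s)-s\psi_j'(s)$.

Suppose tilts are chosen from the history and the current assignment, and all other outputs are drawn from $P_j$. Let $\tilde{\mathbb E}$ be the resulting expectation and $\Gamma$ the expected total KL cost. The chain rule, Jensen's inequality and (1) give
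$$-\log P_e\le\Gamma-\tilde{\mathbb E}\,U(L_T)+N\log2.\tag{5}$$
Comparing the zero vector with the $i$th unit vector also shows
$$U(L_T)\ge-X_{T,i}^+\quad\text{for every }i.\tag{6}$$

**Lemma B.1.** *Suppose $r\in(0,1]$, $k\in\{1,\dots,N\}$, $\kappa\ge0$ and $E$ satisfy:*

*(i) $\Psi(s)\le E+\kappa(r-s)$ for all $s\in[0,1]$;*

*(ii) $\sum_{j\in J}\psi_j(r/k)\le E$ for every set $J$ of $k$ detectors;*

*(iii) $\psi_j'(r/k)\ge0$ for every $j$.*

*Then every policy has $P_e\ge e^{-ET-O(\sqrt T)}$.*

*Proof.* **Step 1: Slow down $k$ items.** Tilt the observations of items $1,\dots,k$ by $r/k$ until the first time $\tau$ at which
$$\min_{i\le k}X_{\tau,i}\ge\kappa(T-\tau).$$
Set $\tau=T$ if there is no such time. Let $I$ attain this minimum at time $\tau$, and put $Y_t=X_{t,I}-\kappa(T-t)$ for $t\ge\tau$. Since the increments are bounded, $Y_\tau$ is bounded above by a constant.

In each of these rounds, the KL cost plus $r/k$ times the drift of $\sum_{i\le k}X_i$ equals $\sum_{i\le k}\psi_{\sigma(i)}(r/k)$. By (ii), this is at most $E$. Also $\frac1k\sum_{i\le k}X_{\tau,i}\ge X_{\tau,I}$. So the expected cost $\Gamma_1$ of this phase satisfies
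$$\Gamma_1+r\,\tilde{\mathbb E}Y_\tau+r\kappa\,\tilde{\mathbb E}(T-\tau)\le E\,\tilde{\mathbb E}\tau.\tag{7}$$

**Step 2: Pull one item back.** After $\tau$, tilt only item $I$. When it is on detector $j$, use a maximizer $s_j\in[0,1]$ of $\psi_j(s)+\kappa s$. The drift of $Y$ is then $d_j=\psi_j'(s_j)+\kappa$.

Because $\psi_j'(0)+\kappa\ge0$, optimality gives $d_j\ge0$ and $(1-s_j)d_j=0$. Therefore, by (i), the cost plus the drift is
$$\psi_j(s_j)-s_j(d_j-\kappa)+d_j=\psi_j(s_j)+\kappa s_j\le E+\kappa r.$$
The expected cost $\Gamma_2$ of this phase thus satisfies
$$\Gamma_2+\tilde{\mathbb E}(Y_T-Y_\tau)\le(E+\kappa r)\,\tilde{\mathbb E}(T-\tau).$$
Adding (7) yields
$$\Gamma+\tilde{\mathbb E}Y_T\le ET+(1-r)\tilde{\mathbb E}Y_\tau\le ET+O(1).$$

**Step 3: Bound the negative part.** Let $M$ be the largest absolute value, over all items and all $t\le T$, of the martingale part of $X_{t,i}$. Doob's inequality gives $\tilde{\mathbb E}M=O(\sqrt T)$.

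If $\tau<T$, then $Y_\tau\ge0$ and the later drifts of $Y$ are nonnegative, so $Y_T\ge-2M$. If $\tau=T$, then (iii) gives $Y_T=X_{T,I}\ge-M$. Hence
$$\Gamma+\tilde{\mathbb E}X_{T,I}^+\le ET+O(\sqrt T).$$
Apply (5) and (6). $\square$

## C Proof of Theorem 4.1

Let $\ell_j=|\log(\mathrm{TPR}_j/\mathrm{FPR}_j)|$. The diagnosticity is $\tanh(\ell_j/2)$, and
$$\psi_j(s)=\log\cosh(\ell_j/2)-\log\cosh\big((\tfrac12-s)\ell_j\big).\tag{8}$$
Thus $\psi_j(s)=\psi_j(1-s)$. For $s\le\frac12$, the derivative $\ell_j\tanh((\frac12-s)\ell_j)$ is nonnegative and nondecreasing in $\ell_j$. It follows that $\psi_1\ge\dots\ge\psi_N$ pointwise.

Write $F_k(r)=\sum_{j\le k}\psi_j(r/k)$, and let $E$ be the right side of (2).

**Step 1: Gold Panning attains $E$.** Take a maximizing $r$. With $b_i=e^{x_i}/(1+e^{x_i})$, set
$$W(x,t)=\sum_i\log(1+e^{x_i})+\log\sum_i\big(b_i(1-b_i)\big)^r-Et.$$
Since $(b_i(1-b_i))^r\ge e^{-|x_i|}/4$, the two boundary conditions of Lemma A.1 hold. The Hessian is bounded, so (4) holds with $G=E$ and $\lambda=\nabla_xW$.

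Let $q$ be the probability vector with $q_i\propto(b_i(1-b_i))^r$. Differentiation gives
$$\lambda_i=(1-b_i)\,rq_i+b_i\,(1-rq_i).$$
By concavity and symmetry, $\psi_j(\lambda_i)\ge\psi_j(rq_i)$ for every $j$.

At $x=\eta L_u$, the weight $q_i$ is nonincreasing in $|L_{u,i}|$. Gold Panning therefore gives detector $j$ the item with the $j$th largest weight $q_{(j)}$, and
$$\sum_i\psi_{\sigma(i)}(\lambda_i)\ge\sum_j\psi_j(rq_{(j)}).$$
The right side is concave on the set of nonincreasing probability vectors. The extreme points of that set are $(\frac1k,\dots,\frac1k,0,\dots,0)$ for $1\le k\le N$. So the right side is at least $\min_kF_k(r)=E$, and Lemma A.1 applies with $\gamma=0$.

**Step 2: No policy exceeds $E$.** Let $F=\min_{k\ge2}F_k$.

If $F(\frac12)\ge\psi_1(\frac12)$, then $E\ge\psi_1(\frac12)=\max\Psi$. Apply Lemma B.1 with $r=\frac12$, $k=1$ and $\kappa=0$.

Otherwise, since $F(1)>0=\psi_1(1)$, some $r\in(\frac12,1)$ has $F(r)=\psi_1(r)$. This common value is $\min_kF_k(r)\le E$. Choose $k\ge2$ attaining $F(r)$, and put $\kappa=-\psi_1'(r)\ge0$. Condition (i) follows from the tangent inequality for $\psi_1=\Psi$. Condition (ii) follows from the ordering of the $\psi_j$. Condition (iii) holds because $r/k\le\frac12$. $\square$

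## D Proof of Theorem 4.2

In this appendix, $j$ indexes types. The positive constants $c,C$ may change between lines and do not depend on $N$. We take $N$ large enough that every $\psi_j^z$ is nondecreasing on $[0,1/N]$. Taylor's theorem gives $E^z_N=E^z_\infty-O(1/N)$.

### D.1 Converse

Let $r^\circ$ maximize $\Phi^0$.

If $N\bar\psi(r^\circ/N)\ge\Phi^0(r^\circ)$, then $E^0_N=\max\Psi$. Apply Lemma B.1 with $E=E_N^0$, $k=1$, $\kappa=0$ and $r=1/N$.

Otherwise some $r\in(r^\circ,1)$ has $\Phi^0(r)=N\bar\psi(r/N)\le E_N^0$. Apply the lemma with $E=E_N^0$ and $k=N$, taking $-\kappa$ to be the slope of a supporting line of $\Phi^0$ at $r$.

In both cases $E^\star\le E^0_N$. Exchanging the two labels gives $E^\star\le E^1_N$.

### D.2 Choice of Parameters

Put $E=E_N$, so $c\le E\le C$. Let $j_z$ maximize $(\psi_j^z)'(0)$, and call the maximum $\Lambda_z$. For small $c$, every type satisfies $\psi_j^z(s)\le\Lambda_zs-cs^2$ on $[0,1]$. This bound is concave, so
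$$\Phi^z(s)\le\Lambda_zs-cs^2.\tag{9}$$

Let $[\alpha,\beta]=\{s:\Phi^0(s)\ge E\}$, and put $r_0=\beta$ and $r_1=1-\alpha$. Then $\Phi^z(r_z)=E$. By (9), $\alpha$ and $\beta$ stay in a fixed compact subset of $(0,1)$. Any maximizer in the definition of $E_N^z$ is at most $r_z$, so
$$N\bar\psi^z(r_z/N)\ge E^z_N\ge E.\tag{10}$$

The slope of $\Phi^z$ at 0 is $\Lambda_z$. By (9), $\Phi^0$ is therefore not affine on any interval ending at 0 or 1. But $\Phi^0$ is affine on each interval where it exceeds $\Psi$. Hence the points where $\Phi^0=\Psi$ accumulate at both ends.

Fix a compact interval $\mathcal M\subset(0,1)$ whose endpoints are such points and which contains $\alpha,\beta$ for all large $N$. Both $(\alpha,E)$ and $(\beta,E)$ are convex combinations of points $(m,\Psi(m))$ with $m\in\mathcal M$. Consequently,
$$\omega(x,t):=\min_{m\in\mathcal M}\{mx-\Psi(m)t\}\le\min\{\alpha x,\beta x\}-Et.\tag{11}$$

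By (9), we can fix $c_0>0$ and $\Lambda_z'<\Lambda_z$ such that
$$\Lambda'_zm\ge\Phi^z(m)+c_0\qquad\text{for }m\in\mathcal M\cup(1-\mathcal M).\tag{12}$$
Next fix $\delta\in(0,\frac18]$ so small that, on $[0,2\delta]$, we have $(\psi^z_{j_z})'\ge\Lambda_z'$ and $\psi_j^z\le\psi_j^z(\frac34)$ for all $j,z$. Concavity then gives
$$\psi_j^z(s')\ge\psi_j^z(s)\qquad\text{whenever }s\le2\delta\text{ and }s\le s'\le\tfrac34.\tag{13}$$

Set $g_j^z(y)=\psi_j^z(r_zy)-Ey$, and let $\bar g^z$ be its average over types. On $[0,\delta]$,
$$g_j^z(y)\ge-Ey,\qquad (g^z_{j_z})'(y)\ge c_0,\qquad \bar g^z(y)\ge-Cy\,(y-1/N)^+.\tag{14}$$
For the last bound, note that $\bar g^z(y)/y$ is nonincreasing and $C$-Lipschitz. By (10), it is at least $E_N^z-E\ge0$ at $y=1/N$.

If the two limits differ, relabel so that $E^0_\infty<E^1_\infty$. The same observation, with $\delta$ reduced if necessary, gives
$$\bar g^1(y)\ge cy\qquad\text{on }[0,\delta].\tag{15}$$

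### D.3 An Assignment Inequality

**Lemma D.1.** *Fix an integer $k\ge1/\delta$ and let $N$ be large. Let $y\in[0,1/k]^N$ sum to 1, and let $z\in\{0,1\}^N$. Suppose each row $i$ of an $N\times K$ matrix $a$ is of one of two kinds:*

- *ordinary: $a_{ij}=g_j^{z_i}(y_i)$ for all $j$;*
- *exceptional: $y_i\ge1/(2k)$ and $\max_ja_{ij}\ge c_0y_i$.*

*Then some assignment of $N/K$ rows to each type has total value at least $-C/N$. If (15) holds, some such assignment has nonnegative total value.*

*Proof.* By duality for the transportation problem, the best total is the minimum of $\sum_i\phi_i$ over $p\in\mathbb R^K$ with $\sum_jp_j=0$, where
$$\phi_i=\max_j(a_{ij}-p_j).$$
Fix $p$ and put $\rho=\max_j|p_j|$, so that $\min_jp_j\le-\rho/K$. By (14), every row has $\phi_i\ge c_0y_i-\rho$. Ordinary rows also have
$$\phi_i\ge\bar g^{z_i}(y_i),\qquad\phi_i\ge\rho/K-Ey_i.\tag{16}$$

At most $2k$ rows are exceptional, so
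$$\sum_i\phi_i\ge(N-2k)\rho/K-E-2k\rho.$$
This is nonnegative unless $\rho\le C/N$. We may therefore assume that $\rho\le C/N$ and that some $\phi_i$ is negative.

Any row with $\phi_i<0$ has $y_i<\rho/c_0\le C/N$, so it is ordinary. By (14) and (16), it also has $y_i>1/N$. In particular $\rho>c_0/N$. The same bounds give
$$\sum_i\phi_i^-\le\frac CN\sum_i(y_i-1/N)^+=\frac CN\sum_l(1/N-y_l)^+\le\frac CN.\tag{17}$$
This proves the first claim.

Now assume (15), and fix a row $i$ with $\phi_i<0$. Then $z_i=0$. Every row $l$ with $y_l<1/N$ is ordinary, and we claim that it has $\phi_l\ge c(1/N-y_l)$.

If $z_l=1$, then (15) and (16) give
$$\phi_l\ge\max\{cy_l,\ c_0/(KN)-Ey_l\}\ge c'/N$$
for a constant $c'>0$.

If $z_l=0$, the numbers $a_{lj}-p_j$ have nonnegative mean over $j$. One of them satisfies
$$a_{lj_0}-p_{j_0}\le a_{ij_0}-p_{j_0}-c_0(y_i-y_l)<-c_0(1/N-y_l).$$
Their maximum is therefore at least $c_0(1/N-y_l)/K$.

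For large $N$, these positive contributions outweigh (17). $\square$

### D.4 Achievability

**Step 1: The potential.** The integer $k\ge1/\delta$ will be fixed in Step 3, independently of $N$. Let $\varepsilon>0$. For items $i$ and $k$-element sets $S$ of items, define
$$w_i=\frac{e^{\min\{\alpha x_i,\beta x_i\}}}{1+e^{x_i}},\qquad v_i=\frac{e^{\omega(x_i,t)}}{1+e^{x_i}},\qquad v_S=\frac{N^k}{\varepsilon}\,e^{-Et}\prod_{i\in S}w_i^{1/k},$$
$$W(x,t)=\sum_i\log(1+e^{x_i})+\log\Big(\sum_iv_i+\sum_Sv_S\Big).$$
The terms $v_i$ track lagging items, and the terms $v_S$ track crowds. By (11), $v_i\le e^{-Et}w_i$. At $t=0$, we have $v_i\ge e^{-|x_i|}/2$. So both boundary conditions of Lemma A.1 hold, with a constant depending on $N$ and $\varepsilon$.

At a given $(x,t)$, let $m_i$ attain the minimum in $\omega(x_i,t)$. Put $(z_i,\mu_i)=(0,\beta)$ if $x_i\le0$, and $(z_i,\mu_i)=(1,\alpha)$ otherwise. Normalize the $v_i$ and $v_S$ jointly to probabilities $\pi_i$ and $\pi_S$. Set
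$$\theta=\sum_S\pi_S,\qquad y_i=\frac1{k\theta}\sum_{S\ni i}\pi_S,\qquad b_i=\frac{e^{x_i}}{1+e^{x_i}}.$$
Then $y_i\le1/k$ and $\sum_iy_i=1$.

Replace each minimum in $W$ by its active affine piece. This gives a smooth majorant of $W$ that touches it at $(x,t)$, with Hessian bounded uniformly over all such choices. Differentiating the majorant shows that (4) holds with
$$\lambda_i=\pi_im_i+\theta y_i\mu_i+(1-\pi_i-\theta y_i)b_i,\qquad G=\sum_i\pi_i\Psi(m_i)+\theta E.$$
The policy chooses an assignment maximizing $\sum_i\psi_{\sigma(i)}(\lambda_i)$.

**Step 2: If $\pi_i\ge\varepsilon$, then $y_i\ge1/(2k)$.** Take $S\not\ni i$, and let $l\in S$ minimize $w_l$. From $v_S\le v_i/\varepsilon\le e^{-Et}w_i/\varepsilon$ we get $w_i\ge N^kw_l$. Replacing $l$ by $i$ therefore multiplies $v_S$ by at least $N$.

Each set containing $i$ arises in this way from at most $N$ sets. Hence $\sum_{S\not\ni i}v_S\le\sum_{S\ni i}v_S$, which proves the claim.

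**Step 3: Bounds for each item.** We show that
$$\psi_j(\lambda_i)\ge\theta\big(g_j^{z_i}(y_i)+Ey_i\big)\quad\text{for all }j,\tag{18}$$
$$\psi_j(\lambda_i)\ge\pi_i\Psi(m_i)+\theta(E+c_0)y_i\quad\text{for some }j.\tag{19}$$
By the reflection $s\mapsto1-s$, it suffices to treat $z_i=0$. In that case $b_i\le\frac12$ and $\mu_i=r_0$.

The number $\lambda_i$ is a convex combination of $y_ir_0+(1-y_i)b_i$, with weight $\theta$, and a point of $[0,1]$. Concavity, nonnegativity and (13) give $\psi_j(\lambda_i)\ge\theta\psi_j(r_0y_i)$. This is (18).

For (19), first suppose $\pi_i\le\delta$. Then $s=\pi_im_i+\theta y_ir_0$ satisfies $s\le2\delta$ and $s\le\lambda_i\le\frac34$. So $\psi_{j_0}(\lambda_i)\ge\psi_{j_0}(s)\ge\Lambda_0's$, and (12) gives (19).

Now suppose $\pi_i>\delta$, and choose $j$ attaining $\Psi(m_i)$. Write $\lambda_i=\pi_im_i+(1-\pi_i)u$ with $u\in[0,1]$. For small $c$, the function $\psi_j(s)-cs(1-s)$ is concave and nonnegative. Hence
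$$\psi_j(\lambda_i)-\pi_i\Psi(m_i)\ge c\big[\lambda_i(1-\lambda_i)-\pi_im_i(1-m_i)\big]\ge c\,\pi_i(1-\pi_i)\min\{m_i,1-m_i\}^2.$$
The second inequality holds because the bracket is concave in $u$, so it suffices to check $u=0$ and $u=1$.

Since $m_i\in\mathcal M$ and $\pi_i>\delta$, the last expression is at least $c_1(1-\pi_i)$. Here $c_1>0$ is independent of $k$, $N$ and $\varepsilon$. Also $\theta y_i\le(1-\pi_i)/k$. So (19) holds once $k$ is a sufficiently large constant.

**Step 4: Combine.** For $\pi_i<\varepsilon$, let row $i$ be ordinary. For $\pi_i\ge\varepsilon$, set
$$a_{ij}=\frac{\psi_j(\lambda_i)-\pi_i\Psi(m_i)}{\theta}-Ey_i.$$
These rows are exceptional by Step 2 and (19). Lemma D.1 and (18) give an assignment with
$$\sum_i\psi_{\sigma(i)}(\lambda_i)\ge\sum_{i:\,\pi_i\ge\varepsilon}\pi_i\Psi(m_i)+\theta(E-\gamma)\ge G-\gamma-N\varepsilon\max\Psi .$$
Here $\gamma=C/N$ in general, and $\gamma=0$ when $E^0_\infty\ne E^1_\infty$. The threshold on $N$ does not depend on $\varepsilon$. Applying Lemma A.1 and letting $\varepsilon\to0$ yields $E^\star\ge E_N-\gamma$. $\square$

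## E Proof of Theorem 4.3

**Part (a).** In (2), use $k=1$ when $r\ge N/(N+1)$ and $k=N$ otherwise. This gives
$$E^\star\le\sum_j\psi_j\big(\tfrac1{N+1}\big).$$
The function $x^{-2}\log\cosh x$ decreases on $(0,\infty)$, so (8) implies $\psi_j(s)\le4s(1-s)\psi_j(\frac12)$. Since $E_{\rm rot}=\bar\psi(\frac12)$, the upper bound follows. By (3), it is approached with one informative detector as $\ell_1\to0$.

For strictness, take $r=\frac12$. If the diagnosticities are not all equal, then $F_1(\frac12)>E_{\rm rot}$. For $k\ge2$, concavity, which is strict for $\psi_1$, gives
$$F_k(\tfrac12)>\frac1k\sum_{j\le k}\psi_j(\tfrac12)\ge E_{\rm rot}.$$

**Part (b).** By exchanging labels, assume the first condition. Use (5) with no tilting, and average (6) over $i$. We have $\frac1N\sum_i\mathbb E_0X_{T,i}=T\bar\psi'(0)$ and $\mathbb E_0X_{T,i}^-\le\mathbb E_0e^{L_{T,i}}=1$. Hence $E^\star\le\bar\psi'(0)$.

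It remains to prove $\psi'(0)\le4\psi(\frac12)$ for each informative detector. Let $p_s$ be the probability of output 1 under tilt $s$. Its logit is affine in $s$, and $v=-\psi''$ is a positive multiple of $p_s(1-p_s)$. So $v$ is a strictly decreasing function of $|s-s_0|$ for some real $s_0$.

The hypothesis says $v(0)\le v(1)$, so $s_0\ge\frac12$. Thus on $[0,\frac12]$, the function $v$ increases and $v(1-s)\ge v(s)$. Since $\psi(0)=\psi(1)=0$,
$$\psi'(0)=\int_0^1(1-s)v(s)\,ds,\qquad\psi(\tfrac12)=\frac12\int_0^1\min\{s,1-s\}\,v(s)\,ds.$$
Therefore
$$4\psi(\tfrac12)-\psi'(0)=\int_0^{1/2}\big[(3s-1)v(s)+s\,v(1-s)\big]ds\ge\int_0^{1/2}(4s-1)v(s)\,ds\ge v(\tfrac14)\int_0^{1/2}(4s-1)\,ds=0.$$

**Part (c).** Take two types with $(\mathrm{TPR},\mathrm{FPR})=(\frac12,\varepsilon)$ and $(1-\varepsilon,\frac12)$, together with $K-2$ blind types. The two nonzero functions $\psi_j$ are mirror images about $\frac12$. Their common maximum $H$ is at most $\mathrm{KL}(\mathrm{Bern}(\varepsilon)\|\mathrm{Bern}(\frac12))\le\log2$. So $\Phi^z(\frac12)=H$ and $E_{\rm rot}\le2H/K$.

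Both $D^z$ tend to infinity as $\varepsilon\to0$. For a small fixed $\varepsilon$, we therefore have $E^0_\infty=E^1_\infty=H$. Theorem 4.2 gives $\liminf_NE^\star/E_{\rm rot}\ge K/2$, and $K$ is arbitrary. $\square$

## F Proof of Theorem 4.4

In every round, tilt detector 1 alone, by the maximizer of $\psi_1$. Its log-odds increment then has mean zero, and $\Gamma=T\max\psi_1$.

Gold Panning gives this detector an item attaining $m_t=\min_i|L_{t,i}|$. Since $m_{t+1}$ is at most the absolute value of that item's updated log-odds,
$$\tilde{\mathbb E}m_{t+1}^2\le\tilde{\mathbb E}m_t^2+O(1).$$
Thus $\tilde{\mathbb E}m_T=O(\sqrt T)$. As $U(L_T)\ge-m_T$, inequality (5) proves the first claim.

Now take $N=2$, with rates $(\mathrm{TPR},\mathrm{FPR})=(\frac{1+\varepsilon}2,\frac{1-\varepsilon}2)$ and $(\varepsilon,\frac\varepsilon4)$. The first detector is more diagnostic. Gold Panning's exponent is therefore at most $-\frac12\log(1-\varepsilon^2)=O(\varepsilon^2)$.

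For random shuffling, the Bhattacharyya bound and a union bound give
$$P_e\le2\Big(\tfrac12e^{-\psi_1(1/2)}+\tfrac12e^{-\psi_2(1/2)}\Big)^T.$$
Since $\psi_2(\frac12)=\varepsilon/8+O(\varepsilon^2)$, its exponent is at least $\varepsilon/16-O(\varepsilon^2)$. The ratio of the two exponents tends to zero with $\varepsilon$. $\square$

## G Limitations

**Asymptotic regime:** The budget $T$ tends to infinity with $N$ fixed, under the source model's assumptions of known rates and conditionally independent outputs. We report no language-model experiments.

**Scope of the 75% bound:** The baseline is rotation, and the number of relevant documents is unknown. The bound does not cover comparisons with independent shuffles, or evaluations that reveal this number, such as Accuracy@k.

**Short asymmetric contexts:** Theorem 4.2 requires finitely many types and large $N$. It leaves an $O(1/N)$ gap when $E^0_\infty=E^1_\infty$. We do not obtain a closed form for every asymmetric profile at every $N$.
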